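# On the smallest inconsistency region compatible with null consistency in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider normal linear regression with $n$ observations, a full rank design and $k\to\infty$ regressors, where $\limsup k/n<1$. We find how small the pairwise inconsistency region of the Bayes factors can be if the posterior probability of the null model must tend to one when that model is true. All proper priors on the standardized coefficients are allowed, with the reference prior on the intercept and the scale. Under the hierarchical uniform model prior, and for most models of growing dimension $j$, the least radius of the region, in noncentrality per observation, is asymptotically $\{\psi j\log j/(n(n-j))\}^{1/2}$. The constant $\psi\in[1,4]$ is an explicit function of the design and $j$, and is largest for orthogonal designs. The bound is attained by mixing the intrinsic prior with one $g$-prior. Under a Bernoulli model prior with fixed inclusion probability, the radius is at least a constant times $k/n$.

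**Key words:** Bayes factor, consistency in the class of linear models, $g$-priors, inconsistency region, intrinsic priors, lower bound, variable selection.

## 1 Introduction

When the dimension $j$ of a regression model is proportional to the sample size, a Bayes factor may keep choosing the null model although the signal $\delta$ per observation stays positive. Moreno, Girón and Casella [7] found this inconsistency region for the intrinsic priors. Moreno et al. [9] compared Bayesian procedures by two criteria: the size of the region, and consistency in the entire class $\mathfrak M$ of submodels when sampling from the null. They preferred the intrinsic priors with the hierarchical uniform model prior; see also [8]. Further comparisons of inconsistency regions appear in Wang and Maruyama [13] and in Moreno, Serrano-Pérez and Torres-Ruiz [10]. These papers treat particular priors and regions of fixed size.

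For a single pair of models the region can be made to shrink. Berger, Ghosh and Mukhopadhyay [3] showed this for normal means with known variance, and the limit for any test is of order $\sqrt j/n$ (Baraud [1]). However, sensitivity to weak signals requires prior mass near the null, and this mass accumulates over the class. Mukhopadhyay [11] showed, for instance, that the hyper-$g$ and hyper-$g/n$ priors are not null consistent under Bernoulli model priors when $k$ grows as a power of $n$. How far the first criterion can be improved without losing the second does not seem to have been determined.

Here we answer this question, with the exact constant, for every full rank design with $\limsup k/n<1$. Under the hierarchical uniform prior and for $j\asymp n$, the fixed region of [7, 9] can be reduced to one of radius of order $\sqrt{\log n/n}$, and no further. The constant depends on the design, even though the pairwise distribution of the $F$ statistic does not.

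## 2 Background

Put $m=n-1$. Throughout, $k\to\infty$, $k\le\kappa m$ for a fixed $\kappa<1$, and the design matrix, intercept included, has full column rank. We center all vectors and regard them as elements of $\mathbb R^m$.

For $S\subset\{1,\dots,k\}$, let $V_S$ be the span of the regressors in $S$ and $P_S$ the orthogonal projection on it. The corresponding model is $M_S$, the intercept only model is $M_0$, and $\mathfrak M_j$ is the class of models with $j$ regressors. For $|S|=j$ we write
$$a=j/m,\qquad v=j(1-a).$$
Under $M_S$ the centered response divided by $\sigma$ is $y\sim N_m(\mu,I)$ with $\mu\in V_S$. Its distance from the null is measured by $\delta=|\mu|^2/m$. Let $u=y/|y|$, so that $R_S=|P_Su|^2$ is the coefficient of determination.

A *Bayesian procedure* uses the reference prior $d\beta_0\,d\sigma/\sigma$ for the intercept and the scale, and a probability distribution $\Pi_S$ for $\mu$ under $M_S$. This distribution is arbitrary and may depend on $n$, $S$ and the design. Integrating out $\beta_0$ and $\sigma$ gives the Bayes factor of $M_S$ against $M_0$,
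$$B_S=\int e^{-|\mu|^2/2}\,E\big[e^{\chi\mu'u}\big]\,\Pi_S(d\mu),\tag{1}$$
where the expectation is over $\chi>0$ with $\chi^2\sim\chi^2_m$. It is the marginal density of $u$ under $M_S$ with respect to the uniform distribution. For the $g$-prior $\Pi_S=N(0,gP_S)$ it equals
$$B_S^g=\frac{(1+g)^{(m-j)/2}}{\{1+g(1-R_S)\}^{m/2}}.\tag{2}$$
The intrinsic Bayes factor $B_S^{IP}$ in [9, formula (3)] is the average of (2) over $g=n/\{(j+2)\sin^2\varphi\}$, with $\varphi$ uniform on $(0,\pi/2)$. It is therefore of the form (1).

The Bernoulli model prior is $\pi(M_S|\theta)=\theta^j(1-\theta)^{k-j}$. Giving $\theta$ a Beta$(\alpha,1)$ distribution, with $\alpha>0$ fixed, produces a prior $\pi^\alpha$. It is uniform on each $\mathfrak M_j$ and satisfies
$$\frac{\pi^\alpha(\mathfrak M_j)}{\pi^\alpha(M_0)}=\frac{\Gamma(j+\alpha)}{\Gamma(\alpha)\,j!}\asymp j^{\alpha-1}.\tag{3}$$
The hierarchical uniform prior is $\pi^{HU}=\pi^1$. These and related priors are discussed in [2, 12].

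The design will enter through one number for each dimension. Let $\bar P_j$ be the average of $P_S$ over $\mathfrak M_j$ and, with $\|\cdot\|$ the Frobenius norm, let
$$q_j=\|\bar P_j-aI\|^2/v.$$
This is the null correlation between $R_S$ and $R_{S'}$, averaged over independent uniform choices of two models in $\mathfrak M_j$.

## 3 The smallest inconsistency region under null consistency in the class $\mathfrak M$

**Definition 1.** A Bayesian procedure is *null consistent* if $\Pr(M_0|\text{data})\to1$ in probability when sampling from $M_0$.

For $0\le q\le1$ define
$$\psi(q)=\max_{0\le\gamma\le1}4\gamma(1-\gamma q)=\begin{cases}4(1-q),&q\le1/2,\\ 1/q,&q\ge1/2,\end{cases}
\qquad
\delta_j^*(q)=\left\{\frac{\psi(q)\,\alpha\,j\log j}{m(m-j)}\right\}^{1/2}.$$

**Theorem 1.** *Take any sequence of designs as in Section 2 and any null consistent Bayesian procedure with model prior $\pi^\alpha$. Let $0<\varepsilon<1$, and let $J\le k$ be integers with $J\to\infty$. Draw $j$ uniformly from the integers in $(J-J/\log J,\,J]$, and then $M_S$ uniformly from $\mathfrak M_j$.*

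*With probability tending to one over this draw, there is $\mu\in V_S$ with*
$$\delta=(1-\varepsilon+o(1))\,\delta_j^*(q_j)\qquad\text{and}\qquad P_\mu\big(B_S\le j^{-\alpha\varepsilon/3}\big)=1-o(1).$$

Thus most models contain an alternative, at distance almost $\delta_j^*(q_j)$, under which the Bayes factor gives unbounded support to the false null.

To attain the bound, choose any numbers $0\le\tilde q_j\le q_j$ and any integers $j_0=j_0(n)\ge2$ tending to infinity, however slowly. For $j\ge j_0$ put
$$L=\alpha\log j,\qquad L^+=L+L^{9/10},\qquad p_j=\max(\tilde q_j,1-\tilde q_j),$$
$$g_j=2\sqrt{\frac{L^+}{p_jv}},\qquad w_j=\frac12\exp\{-L^+(1-\tilde q_j/p_j)\}\le\frac12 .$$
Let $B_S^*=B_S^{IP}$ for $j<j_0$, and otherwise
$$B_S^*=(1-w_j)B_S^{IP}+w_jB_S^{g_j}.\tag{4}$$
This is the Bayes factor of a proper mixture of $g$-priors.

**Theorem 2.** *For any sequence of designs as in Section 2, the procedure given by (4) and $\pi^\alpha$ has the following properties.*

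*(i) It is null consistent.*

*(ii) For every $\varepsilon>0$, $B_S^*\to\infty$ in probability under every sequence of alternatives $\mu\in V_S$ with $j\ge j_0$ and $\delta\ge(1+\varepsilon)\delta_j^*(\tilde q_j)$.*

*(iii) Suppose we sample from a fixed model $M_T$ with $\liminf\delta>0$. If the posterior probability of $M_T$ tends to one for $B^{IP}$ and $\pi^\alpha$, it also does so for $B^*$ and $\pi^\alpha$.*

With $\tilde q_j=q_j$, Theorems 1 and 2 show that $\delta_j^*(q_j)$ is the optimal radius. Since $\psi$ is decreasing, the next lemma identifies the worst and the best designs.

**Lemma 1.** *For every design,*
$$q_j^0:=\frac{j(m-k)}{k(m-j)}\le q_j\le1 .$$
*The lower bound is attained when the centered regressors are orthogonal. For given $n$ and $k$ there are designs with all $q_j$ arbitrarily close to one.*

The choice $\tilde q_j=q_j^0$ gives a distribution for $g$ that does not depend on the design. Taking $J=\min(k,\lfloor n/r\rfloor)$ in Theorem 1, we obtain the answer in the setting of Theorems 2 and 3 of [9].

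**Corollary 1.** *Let $n/k\to s\in(1,\infty)$ and $s\le r<\infty$, use $\pi^{HU}$, and put*
$$C(r,s)=\begin{cases}1/\sqrt{s-1},&s\le r\le2s-1,\\ 2\sqrt{r-s}/(r-1),&r\ge2s-1.\end{cases}$$

*(i) For orthogonal designs, any null consistent Bayesian procedure and any $0<c<C(r,s)$, there are alternatives with $n/j\to r$ and $\delta\sim c\sqrt{\log n/n}$ under which $B_S\to0$.*

*(ii) Procedure (4) with $\tilde q_j=q_j^0$ and $j_0=o(n)$ is null consistent for all designs. If $c>C(r,s)$, then $B_S^*\to\infty$ under all alternatives with $n/j\to r$ and $\delta\ge c\sqrt{\log n/n}$.*

No such improvement is possible with a Bernoulli model prior.

**Theorem 3.** *Fix $0<\theta<1$. There is $c=c(\theta,\kappa)>0$ such that the following holds for any sequence of designs as in Section 2 and any null consistent Bayesian procedure with model prior $\pi(\cdot|\theta)$. Draw $M_S$ from the model prior, and let $\mu$ have a uniform direction in $V_S$ and any given $\delta\le ck/m$. When sampling from this alternative, $B_S\le e^{-ck}$ with probability tending to one.*

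The proofs are in the Appendix.

## 4 Concluding remarks

Table 1 collects the results for dimensions proportional to $n$.

| Model prior | Coefficient prior | Design | Radius of the inconsistency region |
|---|---|---|---|
| $\pi^{HU}$ | intrinsic [7, 9] | any | a constant $\delta_{IP}(r)>0$ |
| $\pi^{HU}$ | optimal | orthogonal | $C(r,s)\sqrt{\log n/n}$ |
| $\pi^{HU}$ | optimal | $q_j\to q$ | $\sqrt{\psi(q)\log n/\{(r-1)n\}}$ |
| Bernoulli, $r=s/\theta$ | any | any | bounded away from zero |

**Table 1** Null consistent procedures when $n/k\to s>1$ and $n/j\to r$.

The table supports the preference in [9] for a hierarchical model prior. With a fixed $\theta$, no coefficient prior in our class gives both null consistency and a vanishing region. With $\pi^{HU}$ both are possible, at a cost of order $\sqrt{\log j}$ relative to the best test of a single pair of models. Collinearity can lower this cost, by a factor of at most two.

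The results concern comparisons with $M_0$ under normal errors. They do not cover $k/n\to1$, or other priors for the intercept and the scale.

## Appendix: Proofs

We write $\xi\sim N_m(0,I)$ and $L=\alpha\log j$, and use $E_0$ for expectation under $M_0$. Unless stated otherwise, constants depend only on $\kappa,\alpha,\varepsilon,\theta$. Error terms are uniform over designs, priors and the dimensions under consideration. Null consistency means that the posterior odds
$$\Omega=\sum_{S\ne\emptyset}B_S\,\pi(M_S)/\pi(M_0)$$
tend to zero in probability under $M_0$.

### A.1 Two auxiliary lemmas

By (1), $B_S$ depends on the data only through $x=P_Su$. We write it as $B_S(x)$.

**Lemma 2.** *The function $\log B_S$ is finite and convex on the open unit ball of $V_S$. There are constants $c_0,C>0$, and a function $N_S$ with mean one on the unit sphere of $V_S$, such that for all large $j$, all unit $\omega\in V_S$ and all $|\rho|\le c_0$,*
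$$\log B_S\big(\sqrt a(1+\rho)\omega\big)\le\log N_S(\omega)+\frac{j\rho^2}{1-a}+C\big(1+\sqrt j|\rho|+j|\rho|^3\big).$$

*Proof.* Since $\chi\mu'x-|\mu|^2/2\le\chi^2|x|^2/2$, we have $B_S(x)\le(1-|x|^2)^{-m/2}$. Convexity of $\log B_S$ follows from (1) and Hölder's inequality.

Under $M_0$ write $P_Su=\sqrt a(1+\rho)\omega$. Then $\omega$ is uniform and independent of $\rho$, and $N_S(\omega)=E_0[B_S|\omega]$ has mean one. As $R_S\sim\mathrm{Beta}(j/2,(m-j)/2)$, the density of $\rho$ is
$$f(\rho)\propto(1+\rho)^{j-1}\{1-a(1+\rho)^2\}^{(m-j-2)/2}.$$
For $c_0$ small and $|\rho|\le2c_0$, Taylor expansion gives
$$\log f(\rho)=\log f(0)-\frac{j\rho^2}{1-a}+O(|\rho|+j|\rho|^3).\tag{5}$$
Also $E_0\rho^2\le E_0(R_S/a-1)^2\le2/j$. Hence $|\rho|\le2/\sqrt j$ has probability at least $1/2$, and (5) implies $f(0)\ge c\sqrt j$.

Now fix $\rho$ and $\omega$. By convexity along the ray, $B_S$ is at least its value at $\rho$ throughout one of the intervals $[\rho-j^{-1/2},\rho]$ and $[\rho,\rho+j^{-1/2}]$. Bound $N_S(\omega)$ below by the integral over that interval and apply (5). ∎

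**Lemma 3.** *Let $A$ be symmetric with operator norm at most one, and let $S$ be uniform among the sets of size $j$. Then*
$$\Pr\{|\operatorname{tr}A(P_S-\bar P_j)|>j^{2/3}\}\le2e^{-j^{1/3}/8}.$$

*Proof.* Exchanging one element of $S$ changes $P_S$ by a difference of two rank one projections, and so changes $\operatorname{tr}AP_S$ by at most 2. Reveal the elements of $S$ one at a time. The conditional laws given two values of the next element can be coupled so that the final sets differ by at most one exchange. The Doob martingale therefore has increments bounded by 2, and Azuma's inequality applies. ∎

### A.2 Proof of Theorem 1

The argument has three steps. We first perturb the null distribution in favor of a random model, in a way that is undetectable without knowing that model. Null consistency then bounds its Bayes factor. This uses the second moment method for mixtures [4] and the idea of quiet planting [6]. Convexity next extends the bound to a second distribution. Finally, $B_S$ cannot distinguish that distribution from a mixture of alternatives in $M_S$.

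Probabilities include the draw of $(j,S)$, which is independent of $\xi$, and $\langle\cdot\rangle$ denotes the average over that draw. Write $q=q_j$ and $\bar P=\bar P_j$, and set
$$\gamma=\min\Big\{\frac1{2q},\,1-\frac\varepsilon2\Big\},\qquad \lambda=(1-\varepsilon)m\delta_j^*(q),\qquad h=\frac{\lambda}{2j(1-\gamma q)}.$$
Then $\gamma\ge1/2$, $1-\gamma q\ge1/2$ and $h\asymp\sqrt{L/j}$. Moreover $4\gamma(1-\gamma q)\ge(1-\varepsilon/2)\psi(q)$, so that
$$h^2v(1-\gamma q)=\frac{(1-\varepsilon)^2\psi(q)L}{4(1-\gamma q)}\le(1-\varepsilon)\gamma L.\tag{6}$$

Let $C_S=P_S-\bar P$. It has trace zero, operator norm at most one and trace norm at most $2j$. Since $j-\|\bar P\|^2=v(1-q)$, Lemma 3 gives
$$\phi_S:=j-\operatorname{tr}P_S\bar P=v(1-q)+O_P(j^{2/3}),\qquad \|C_S\|^2=v(1-q)+O_P(j^{2/3}).\tag{7}$$

**Step 1. The bound implied by null consistency.** Let $y_0=(I+hC_S)\xi$ and $x_0=P_Sy_0/|y_0|$. Let $\ell_S$ be the density of $y_0$, given $S$, with respect to $N_m(0,I)$. With $\Delta_S=2hC_S+h^2C_S^2$, a Gaussian integral gives, for two sets of size $j$,
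$$E_0[\ell_S\ell_{S'}]=\det(I-\Delta_S\Delta_{S'})^{-1/2}=\exp\{2h^2\operatorname{tr}C_SC_{S'}+O(h^3j)\}.$$
Here $h^3j\to0$ and $|\operatorname{tr}C_SC_{S'}|\le2j$. Apply Lemma 3 to $S'$ with $A=C_S$. The average of $\ell_S$ over $\mathfrak M_j$ then has mean one and second moment at most
$$(1+o(1))\big\{e^{2h^2j^{2/3}}+2e^{4h^2j-j^{1/3}/8}\big\}=1+o(1).$$
Averaging over $j$ yields $E_0|\langle\ell_S\rangle-1|\to0$.

By (3), $\Omega\ge K\langle B_S\rangle$ with $K=cJ^\alpha/\log J$, and $\log K=L+o(L)$. Therefore
$$\begin{aligned}
\Pr\{KB_S(x_0)\ge\ell_S(y_0)\}&=E_0\big\langle\ell_S1\{KB_S\ge\ell_S\}\big\rangle\le E_0\min(\langle\ell_S\rangle,\Omega)\\
&\le E_0|\langle\ell_S\rangle-1|+E_0\min(1,\Omega)\to0 .
\end{aligned}$$
Since $\operatorname{tr}C_S=0$,
$$\log\ell_S(y_0)=-\log\det(I+hC_S)+h\xi'C_S\xi+\tfrac12h^2|C_S\xi|^2=h^2\|C_S\|^2+O_P(\sqrt L).$$
Together with (7), this proves
$$\log B_S(x_0)\le-L+h^2v(1-q)+o_P(L).\tag{8}$$

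**Step 2. Interpolation.** Let
$$G=P_S-\gamma\bar P=\gamma C_S+(1-\gamma)P_S,\qquad y_1=(I+hG)\xi,\qquad x_1=P_Sy_1/|y_1|.$$
The matrix $G$ also has operator norm at most one and trace norm at most $2j$. We have the identity $x_1=\gamma'x_0+(1-\gamma')x_2$, where
$$\gamma'=\gamma\frac{|y_0|}{|y_1|},\qquad x_2=\frac{(1-\gamma)(1+h)}{|y_1|-\gamma|y_0|}\,P_S\xi .$$

For $A=C_S$ or $A=G$, the ratio $\xi'A\xi/|\xi|^2$ has mean $\operatorname{tr}A/m$ and variance $O(j/m^2)$, while $|A\xi|^2/|\xi|^2$ has mean $O(j/m)$. Hence
$$|(I+hA)\xi|/|\xi|=1+h\operatorname{tr}A/m+O_P(L/m).$$
Now $\operatorname{tr}G=(1-\gamma)j$ and $1-\gamma\ge\varepsilon/2$. It follows that $\gamma'=\gamma+o_P(1)$ and
$$x_2=\frac{1+h}{1+ha+O_P(L/m)}\,\frac{P_S\xi}{|\xi|}=\sqrt a(1+\rho)\omega,\qquad \rho=h(1-a)+O_P(j^{-1/2}).$$
The direction $\omega=P_S\xi/|P_S\xi|$ is uniform given $S$, so $N_S(\omega)=O_P(1)$. Lemma 2 gives
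$$\log B_S(x_2)\le h^2v+O_P(\sqrt L).$$
By convexity, (8) and (6),
$$\log B_S(x_1)\le-\gamma L+h^2v(1-\gamma q)+o_P(L)\le-\tfrac12\varepsilon L+o_P(L).\tag{9}$$

**Step 3. Identification of the alternative.** Fix $S$ and write $y_1=(U,W)$ along $V_S\oplus V_S^\perp$. Partition $G$ and the covariance $\Sigma=I+2hG+h^2G^2$ accordingly. Since $\bar P\preceq I$, we have $G_{11}\succeq0$, and hence $\Sigma_{11}\succeq I$. Put $d=m-j$ and
$$\tau^2=1+2h\operatorname{tr}G_{22}/d=1-2h\gamma\phi_S/d .$$
As $0\le\phi_S\le j$, we have $1-O(h)\le\tau^2\le1$. Thus $\Lambda=\Sigma_{11}/\tau^2-I$ is positive semidefinite on $V_S$, with operator norm $O(h)$.

Given $U$, the vector $W$ is normal with mean $\nu=\Sigma_{21}\Sigma_{11}^{-1}U$ and covariance $\Gamma=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. From $\|\Sigma_{21}\|^2=O(h^2j)=O(L)$ we get
$$E|\nu|^2=O(L),\qquad \operatorname{tr}\Gamma=\tau^2d+O(L),\qquad \|\Gamma-I\|_{op}=O(h).$$
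In particular $|\nu|^2\le L^2$ with probability tending to one.

Along any sequence of values of $(S,U)$ satisfying this bound, the conditional law of $(|W|^2/\tau^2-d)/\sqrt{2d}$ tends to $N(0,1)$. This follows from Lyapunov's theorem, because the terms involving $\nu$ are negligible. The modulus of its characteristic function is eventually at most $(1+t^2/d)^{-d/4}\le(1+t^2/4)^{-1}$. Fourier inversion and Scheffé's lemma then give convergence in total variation. The same holds for $(\chi_d^2-d)/\sqrt{2d}$.

Consequently the law of $(U/\tau,|W|^2/\tau^2)$ is within $o(1)$, in total variation and uniformly in $S$, of $N(0,I+\Lambda)\otimes\chi_d^2$. The latter is the law of $(P_Sy,|(I-P_S)y|^2)$ when
$$\mu\sim N(0,\Lambda)\text{ on }V_S,\qquad y\,|\,\mu\sim N_m(\mu,I).$$
Since $x_1=U/(|U|^2+|W|^2)^{1/2}$, inequality (9) shows that $B_S\le j^{-\alpha\varepsilon/3}$ with probability tending to one under this mixture of alternatives.

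It remains to find the size of $\mu$. We have $\operatorname{tr}G_{11}=(1-\gamma)j+\gamma\phi_S$ and $1+j/d=1/(1-a)$. By (7),
$$\operatorname{tr}\Lambda=2h\Big\{(1-\gamma)j+\frac{\gamma\phi_S}{1-a}\Big\}+O(L)=2hj(1-\gamma q)(1+o_P(1)).$$
Also $\operatorname{Var}(|\mu|^2\,|\,S)=2\|\Lambda\|^2=O(L)$. Hence $|\mu|^2/\lambda\to1$ in probability.

There is thus a sequence $\eta_n\to0$ such that the event
$$\big\{B_S\le j^{-\alpha\varepsilon/3},\ \big||\mu|^2/\lambda-1\big|\le\eta_n\big\}$$
has probability at least $1-\eta_n^2$. By Markov's inequality, its probability given $(j,S)$ is at least $1-\eta_n$, except for draws of total probability at most $\eta_n$. For each remaining draw, some value of $\mu$ has conditional probability at least $1-\eta_n$. ∎

### A.3 Proof of Theorem 2

**Part (i).** For any event $\mathcal E$ determined by $u$, $E_0[B_S^g1_{\mathcal E}]$ is the probability of $\mathcal E$ under $y\sim N(0,I+gP_S)$. For each term of (4) we find an event, of null probability tending to one, on which its contribution to $\Omega$ has expectation tending to zero.

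*The intrinsic term.* Let $P$ and $R$ be the projection and the coefficient of determination of the full model. The event $\mathcal E_1=\{R\le k/m+m^{-1/3}\}$ has null probability tending to one. Under $N(0,I+gP_S)$ we may write
$$1-R=\frac{|(I-P)\xi|^2}{|\xi|^2+g|P_S\xi|^2}.$$
Except with probability $2e^{-cm^{1/3}}$, we have $|(I-P)\xi|^2\le m-k+m^{2/3}$ and $|\xi|^2\ge m-m^{2/3}$. In that case $\mathcal E_1$ forces $g|P_S\xi|^2\le Cm^{2/3}$.

The intrinsic mixture has $g\ge m/(3j)$, and $\Pr(\chi_j^2\le tj)\le(et)^{j/2}$. By (3), the expected contribution on $\mathcal E_1$ is at most
$$C\sum_{j=1}^kj^{\alpha-1}\big\{(Cm^{-1/3})^{j/2}+2e^{-cm^{1/3}}\big\}\to0 .$$

*The added term.* Let $D_j=\bar P_j-aI$, $t_j=\sqrt j(\log j)^{1/3}$ and
$$\mathcal E_2=\{m\,u'D_ju\le t_j\text{ for all }j_0\le j\le k\}.$$
Fix an ordering of the regressors and let $S_j$ consist of the first $j$. By Gram–Schmidt, $Y_j=|P_{S_j}\xi|^2-j$ is a random walk with independent $\chi_1^2-1$ steps. Doob's inequality on dyadic blocks gives
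$$E\sup_{2\le j\le k}\frac{Y_j^8}{j^4(\log j)^2}\le C\sum_{l\ge1}l^{-2}.$$
The average of $Y_j$ over all orderings is $\xi'\bar P_j\xi-j$. By Jensen's inequality,
$$\sup_{2\le j\le k}\frac{|\xi'\bar P_j\xi-j|}{\sqrt j(\log j)^{1/4}}=O_P(1).$$
Further, $\xi'D_j\xi=(\xi'\bar P_j\xi-j)-a(|\xi|^2-m)$, and the last term is $\sqrt j\,O_P(1)$ simultaneously in $j$. Since $j_0\to\infty$, the null probability of $\mathcal E_2$ tends to one.

Put $g=g_j$, $F=D_j-(t_j/m)I$ and $\Sigma=I+gP_S$. The matrix $F$ has bounded operator norm, and $\|F\|^2=q_jv+t_j^2/m=O(j)$. On $\mathcal E_2$ we have $y'Fy\le0$, so
$$E_0[B_S^g1_{\mathcal E_2}]\le E_{y\sim N(0,\Sigma)}\,e^{-gy'Fy/2}=\det(I+gF\Sigma)^{-1/2}.$$
The logarithm of the right side is
$$\frac{gt_j}2-\frac{g^2}2\big(\operatorname{tr}D_jP_S-at_j\big)+\frac{g^2}4\|F\|^2+O(g^3j).$$
By Lemma 3, $|\operatorname{tr}D_jP_S-q_jv|\le j^{2/3}$ for all but a proportion $2e^{-j^{1/3}/8}$ of the sets $S$. For the sets satisfying this bound, the logarithm equals $-q_jg^2v/4+O(L^{5/6})$. For the others we use $E_0B_S^g=1$.

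Since $2w_j=\exp(-L^++\tilde q_jg^2v/4)$ and $\tilde q_j\le q_j$, the expected contribution on $\mathcal E_2$ is at most
$$C\sum_{j\ge j_0}\Big\{j^{-1}e^{-L^{9/10}+CL^{5/6}}+j^{\alpha-1}e^{-j^{1/3}/8}\Big\}.$$
This is the tail of a convergent series, and so it tends to zero.

**Part (ii).** The value $g_j$ is tuned to cross an evidence threshold at the smallest possible signal, in the spirit of Johnson [5]. Here the threshold $1/w_j$ itself depends on $g_j$, through the calculation in part (i).

The Bayes factor $B_S^g$ increases with $R_S$, which is stochastically increasing in $\lambda=|\mu|^2$. It is therefore enough to take $\lambda=(1+\varepsilon)m\delta_j^*(\tilde q_j)$. Let
$$Z=m(R_S-a)=\frac m{|y|^2}\,y'(P_S-aI)y .$$
The quadratic form has mean $(1-a)\lambda$ and variance $2v+4(1-a)^2\lambda=O(j)$, and $|y|^2/m\to1$ in probability. Hence
$$Z=(1+\varepsilon+o_P(1))\sqrt{\psi(\tilde q_j)vL}.$$

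For $Z\ge0$, formula (2) and concavity of the logarithm give
$$\log B_S^g\ge\frac{gZ}{2(1+g)}+\frac m2\big[(1-a)\log(1+g)-\log\{1+(1-a)g\}\big]\ge\frac{gZ}{2(1+g)}-\frac{g^2v}4 .$$
The last step holds because the bracket vanishes at $g=0$ and has derivative at least $-a(1-a)g$.

Both for $\tilde q_j\le1/2$ and for $\tilde q_j\ge1/2$, we have $\sqrt{\psi(\tilde q_j)/p_j}=1+(1-\tilde q_j)/p_j$. Therefore
$$\log(2w_jB_S^{g_j})\ge\frac{g_jZ}{2(1+g_j)}-L^+\Big(1+\frac{1-\tilde q_j}{p_j}\Big)=(\varepsilon+o_P(1))\Big(1+\frac{1-\tilde q_j}{p_j}\Big)L,$$
which tends to infinity in probability.

**Part (iii).** Constants may now depend on $T$ and $\liminf\delta$. For large $n$, $B_T^*=B_T^{IP}$. Since $B_S^g\le(1+g)^{m/2}$ and $\sup_{j\ge j_0}g_j\to0$, we have $B_S^*\le B_S^{IP}+e^{o(n)}$ uniformly in $S$ and the data. The posterior odds against $M_T$ thus exceed the intrinsic ones by at most
$$e^{o(n)}/\{\pi^\alpha(M_T)B_T^{IP}\}.$$

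The intrinsic mixture for $M_T$ eventually gives mass at least $1/2$ to $1\le g\le n$. Hence
$$B_T^{IP}\ge\tfrac12(1+n)^{-|T|/2}(1-R_T/2)^{-m/2}.$$
With probability tending to one, $R_T$ exceeds a positive constant, so this bound grows exponentially. As $\pi^\alpha(M_T)\ge ck^{-|T|-\alpha}$, the excess tends to zero. ∎

### A.4 Proof of Lemma 1

The matrix $\bar P_j$ has trace $j$, rank at most $k$ and eigenvalues in $[0,1]$. Thus $j^2/k\le\|\bar P_j\|^2\le j$, and the bounds follow from $vq_j=\|\bar P_j\|^2-j^2/m$. For orthogonal regressors $\bar P_j=(j/k)P$, which attains the lower bound.

For the last claim take orthonormal vectors $e_1,\dots,e_k$, and let the $i$th centered regressor be $\sum_{l=1}^k(ti)^{l-1}e_l$ with $t>0$. This Vandermonde design has full rank. As $t\to0$, the successive divided differences of any $j$ regressors tend to $e_1,\dots,e_j$. All the $P_S$ with $|S|=j$ then tend to the same projection, and $q_j\to1$. ∎

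### A.5 Proof of Theorem 3

Put $L_\theta=-k\log(1-\theta)$, so that $\pi(M_0|\theta)=e^{-L_\theta}$. Given the data, the prior probability of $\{S\ne\emptyset:B_S>e^{-L_\theta}\}$ is at most $\Omega$. Hence, for $S$ drawn from the prior and data drawn from $M_0$, both $B_S\le e^{-L_\theta}$ and $j\ge\theta k/2$ hold with probability tending to one.

Under the null and under the stated alternative, the direction of $P_Su$ is uniform and independent of its length. The length is stochastically larger under the alternative. We can therefore couple the two vectors as $\sqrt a(1+\rho_0)\omega$ and $\sqrt a(1+\rho_1)\omega$, with $\rho_0\le\rho_1$. Here $\rho_0=o_P(1)$ and
$$\rho_1\le|\mu|^2/j+o_P(1)\le2c/\theta+o_P(1).$$

For small $c$ it follows that, with probability tending to one, $\rho_1=(1-t)\rho_0+tc_0$ for some $0\le t\le4c/(\theta c_0)<1$. Lemma 2 bounds $\log B_S$ at $\rho=c_0$ by $Ck$, with probability tending to one. By convexity,
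$$\log B_S\big(\sqrt a(1+\rho_1)\omega\big)\le-(1-t)L_\theta+tCk\le-ck,$$
provided $c$ is small enough in terms of $\theta$ and $\kappa$. ∎
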